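# Path Capacity Determines Which Architectures Have Vanishing Signals and Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network can have the correct mean squared output at initialization while its output and input gradient are almost always close to zero. For a chain of layers, this happens exactly when the sum of the reciprocal widths is large. For a general connectivity graph, no necessary and sufficient criterion has been available, and the usual variance calculation can overestimate the required width by an unbounded factor. We give such a criterion for every directed acyclic graph, every choice of widths and every choice of Gaussian weight variances. We define a deterministic *path capacity* and prove that the squared expected signal norm lies between the capacity of the network and the capacity of a constant-factor wider copy. The bounds have no prefactor and no further dependence on the graph. It follows that the signal survives precisely when a positive fraction of the paths has bounded second moment, up to a factor in width that tends to 2 and cannot be improved. We then derive obstructions that hold for all weight variances, and a linear-time initialization of series-parallel architectures that is optimal up to a constant factor in width.

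## 1 Introduction

Fan-in initialization [1] keeps the mean squared activation of a ReLU network constant across layers. At finite width this is not enough, because the mean may be carried by rare, very large values. Hanin [2] asked which architectures suffer from this exploding and vanishing behavior. For a chain with widths $m_1,\dots,m_L$, the answer is governed by $\sum_j 1/m_j$ [2, 3, 4].

Many architectures are not chains. Examples include densely connected networks, fractal networks, neural fabrics and randomly wired networks [5, 6, 7, 8]. On such graphs one can preserve the mean [9] and, in special cases, bound the variance [10]. Bounded variance is sufficient for stability, but it is not necessary: one rarely used long branch can make the variance exponentially large with almost no effect on the output. To our knowledge, the question of [2] has remained open for general graphs, even up to a constant factor in width.

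**Contributions.** We answer this question for bias-free ReLU networks on arbitrary acyclic graphs with an independent Gaussian matrix on each edge.

Our first contribution is a two-sided bound. The weight variances define a probability distribution on input–output paths, and each layer shared by two paths incurs a penalty inversely proportional to its width. The path capacity measures how well the distribution can be reweighted to avoid these penalties. We show that it determines the expected size of the signal and of each input derivative, up to a universal factor in width. In particular, the variance criterion becomes necessary as well as sufficient once paths may be discarded. The main step is an inequality that turns the failure of every second-moment argument into a proof that the signal vanishes.

Our second contribution concerns the choice of variances. We show that no choice stabilizes a graph that has large effective resistance, or that is usually disconnected by deleting each layer with probability of order one over its width. For series-parallel graphs we compute a near-optimal choice explicitly.

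## 2 Related Work

Hanin [2] and Hanin and Rolnick [3] analyzed moments in chains. Hanin and Nica [4] obtained the log-normal limit, using a sign symmetry that we also use. Littwin et al. [10] bounded kernel variances in ResNets and DenseNets, and joint depth and width limits of ResNets appear in [11, 12]. General graphs have been studied through mean propagation [9], through infinite-width kernels [13], and at fixed depth [14]. These results do not characterize stability on a general graph whose depth grows.

Our signal is the partition function of a directed polymer [15]. In that literature, second moments and size biasing give sufficient conditions for survival [15, 16], while fractional moments and changes of measure give sufficient conditions for vanishing [17]. Cosco et al. [18] give conditions of both kinds on general graphs. Sharp results are known on trees, for multiplicative cascades [19] and through Lyons's capacity theorem for percolation [20]. Our energy is the exponential intersection energy of [20, 21]. Shamov [22] relates Gaussian multiplicative chaos to absolutely continuous random shifts. What is new here is a capacity *upper* bound for arbitrary path families. Its proof uses a negative-moment inequality in the spirit of reverse hypercontractivity [23], which we derive from Hall's version of the Skorokhod embedding [24].

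## 3 Theoretical Analysis for Networks on Acyclic Graphs

We first define the network and its capacity, and then state the main results.

### 3.1 Formulation of the Network

Let $\mathcal G$ be a finite directed acyclic graph with one input vertex, one output vertex and a set $V$ of hidden layers. Parallel edges are allowed, and every vertex lies on an input–output path. Layer $v$ has width $m_v\ge1$, and the output is a scalar. For a unit input $x_{\rm in}=x$, define
$$
z_v=\sum_{e=(u,v)}\sqrt{p_e}\,W_ex_u,\qquad x_v=\sqrt{2/m_v}\,\max(z_v,0)\ \ (v\in V),\qquad f(x)=z_{\rm out}.
$$
Let $\Gamma$ be the set of input–output paths. In expressions such as $v\in\gamma\cap\gamma'$, a path stands for its set of hidden layers.

**Assumption 1.** All entries of the matrices $W_e$ are independent standard Gaussians.

**Assumption 2.** The variances $p_e\ge0$ are deterministic, and the path weights $\mu(\gamma)=\prod_{e\text{ on }\gamma}p_e$ sum to one.

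Assumption 2 only fixes the scale of the output. It holds, for example, when the variances entering each vertex sum to one. We call $p=(p_e)$ an *initialization*.

The squared norm of the signal reaching the output is
$$
Z=\sum_{e=(u,{\rm out})}p_e\|x_u\|^2 .
$$
Define $\dot Z$ in the same way, with $x_u$ replaced by its derivative in a fixed unit input direction. Given the hidden weights, $f$ and its directional derivative are centered Gaussians with variances $Z$ and $\dot Z$. Lemma 1 in Appendix B shows that $Z$ and $\dot Z$ have the same law, with mean one. Every result below therefore applies to both signals and input gradients.

We measure stability by
$$
\Lambda=\big(\mathbb E\sqrt Z\big)^2=\tfrac\pi2\big(\mathbb E|f(x)|\big)^2\in(0,1].
$$
Along any sequence of networks, $\Lambda\to0$ if and only if $Z\to0$ in probability, because $\sqrt Z$ is bounded in $L^2$. Likewise $\Lambda\to1$ if and only if $Z\to1$ in probability, because $\mathbb E(\sqrt Z-1)^2=2-2\sqrt\Lambda$.

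For penalties $b=(b_v)_{v\in V}\ge0$ and a nonnegative measure $\nu$ on $\Gamma$, define the potential and energy by
$$
U_\nu(\gamma;b)=\sum_{\gamma'}\nu(\gamma')\prod_{v\in\gamma\cap\gamma'}(1+b_v),\qquad 
\mathcal E(\nu;b)=\sum_\gamma\nu(\gamma)\,U_\nu(\gamma;b).
$$
The **path capacity** is
$$
\operatorname{Cap}(b)=\max_{\nu\ne0}\ \frac{\big(\sum_\gamma\mu(\gamma)^{1/3}\nu(\gamma)^{2/3}\big)^3}{\mathcal E(\nu;b)} .
$$
The numerator rewards staying close to $\mu$, and the denominator penalizes overlap. The capacity lies in $(0,1]$ and is nonincreasing in each $b_v$.

For the network we use the penalties $\sigma^2=(\sigma_v^2)$ with $\sigma_v^2=5/m_v$. Replacing $\sigma^2$ by $c\sigma^2$ corresponds to multiplying all widths by $1/c$.

### 3.2 Analysis Results

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\operatorname{Cap}(\sigma^2)\ \le\ \Lambda\ \le\ \operatorname{Cap}(c\,\sigma^2) \tag{1}
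$$
*holds with $c=1/91$. It holds with any $c\in(0,1/4)$ if all widths are at least a constant $m_0(c)$. The value $1/4$ cannot be increased.*

The proof is in Appendix C.2. We call $c$ *admissible* in either of these two cases. The constants do not depend on the depth, the degrees, the ratios between widths or the initialization. For a chain, $\operatorname{Cap}(c\sigma^2)=\prod_v(1+5c/m_v)^{-1}$, which recovers the criterion $\sum_v1/m_v$.

The next result expresses the criterion through second moments. Consider a sequence of networks indexed by $n$. We say that the signal *survives* if $\liminf_n\Lambda_n>0$. We say that the sequence is *$c$-tame* if there are $\delta>0$ and path sets $A_n$ such that, for all large $n$,
$$
\mu_n(A_n)\ge\delta\qquad\text{and}\qquad\mathcal E(\mu_n|_{A_n};c\,\sigma^2)\le1/\delta .
$$
For $c=1$, this energy is the second moment of the part of $Z$ carried by $A_n$ in the path expansion (2) below.

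**Theorem 2.** *Suppose every network in the sequence satisfies Assumptions 1 and 2.*

1. *If the sequence is $1$-tame, the signal survives.*
2. *If the signal survives, the sequence is $\frac1{32}$-tame. If the minimum width also tends to infinity, the sequence is $c$-tame for every $c<1/2$.*
3. *For every $c>1/2$, there is a sequence with widths tending to infinity that is not $c$-tame, although $Z\to1$ in probability.*

The proof is in Appendix C.3. In a wide network, then, survival can always be certified by discarding a deterministic set of paths, slightly more than doubling the widths, and computing a second moment.

Both theorems follow from an inequality that uses no graph structure. Let $\Gamma$ be any finite family of subsets of a finite set $V$, with repetitions allowed, and let $\mu$ be a probability measure on $\Gamma$. Let $\omega_v\ge0$ be independent, with mean one, variance $\sigma_v^2>0$ and finite third moment. Put
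$$
Z_\nu=\sum_\gamma\nu(\gamma)\prod_{v\in\gamma}\omega_v . \tag{2}
$$
For a centered random variable $X$ of finite variance, define
$$
\ell_X=\max\Big\{\frac{\mathbb EX_+^2}{\mathbb EX_+},\frac{\mathbb EX_-^2}{\mathbb EX_-}\Big\},\qquad \psi_X(t)=\frac{t^2+2\ell_X|t|}{3},
$$
with $\ell_X=0$ if $X=0$. Let $\omega_v^*$ have the size-biased law of $\omega_v$, whose mean is $1+\sigma_v^2$. Set
$$
s_v(w)=\max\big\{\psi_{\omega_v-1}(w-1),\ \psi_{\omega_v^*-1-\sigma_v^2}(w-1-\sigma_v^2)\big\},\qquad H_v=\frac{\mathbb Es_v(\omega_v)}{\sigma_v^2}.
$$
Finally, for $\kappa>0$ write $\theta=\frac1{1+\kappa}$ and $a=\frac1{1+2\kappa}$, and let
$$
C_\kappa(b)=\max\Big\{\Big(\sum_\gamma\mu(\gamma)^a\nu(\gamma)^{1-a}\Big)^{1/a}:\ \nu\ge0,\ \mathcal E(\nu;b)\le1\Big\}.
$$
By homogeneity, $C_1=\operatorname{Cap}$.

**Theorem 3.** *With $b_v=\sigma_v^2/\big(1+(1+2\kappa)H_v\big)$,*
$$
C_\kappa(\sigma^2)\ \le\ \big(\mathbb EZ_\mu^\theta\big)^{1/\theta}\ \le\ C_\kappa(b).
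$$

The proof is in Appendix C.1. Since the noise is arbitrary, Theorem 3 also applies to detecting a hidden path or set in Gaussian noise [25, 26].

**Corollary 1.** *Let $\beta>0$, and let $Z$ be the likelihood ratio of $\sum_\gamma\mu(\gamma)\mathcal N(\beta\mathbf 1_\gamma,I)$ with respect to $\mathcal N(0,I)$. With the same penalty at every element,*
$$
\operatorname{Cap}(e^{\beta^2}-1)\ \le\ \big(\mathbb E\sqrt Z\big)^2\ \le\ \operatorname{Cap}(e^{\beta^2/4}-1).
$$

The proof is in Appendix C.4. Thus the capacity determines the Hellinger affinity of this testing problem up to a factor 2 in signal strength.

## 4 Capacity-Optimal Initialization

We now fix the graph and the widths and let the initialization vary. Throughout this section, $c$ is admissible and $b_v=5c/m_v$.

### 4.1 Obstructions for All Initializations

Define
$$
\rho=\min_\nu\mathcal E(\nu;b)-1,\qquad R=\min_\nu\sum_{v\in V}\log(1+b_v)\,\nu\{\gamma:v\in\gamma\}^2,
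$$
where both minima range over probability measures on $\Gamma$. Thus $R$ is the effective resistance for directed flows when layer $v$ has resistance $\log(1+b_v)$. Let $P_{\rm conn}$ be the probability that an input–output path remains when each layer is deleted independently with probability $b_v/(1+b_v)$.

**Theorem 4.** *Every initialization satisfies*
$$
\Lambda\ \le\ \frac1{1+\rho}\ \le\ \min\{e^{-R},\,P_{\rm conn}\}.
$$

The proof is in Appendix D.1. The resistance $R$ extends the sum of reciprocal widths to general graphs. The second bound says that an architecture can be stabilized only if it tolerates the random loss of whole layers.

### 4.2 Series-Parallel Architectures

A series-parallel graph is built from single edges by the two compositions below. We construct a number $\hat\rho$ and an initialization $p^*$ along with the graph.

- **Edge.** Set $p^*_e=1$ and $\hat\rho=0$.
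- **Series.** Identify the output of $\mathcal G_1$ with the input of $\mathcal G_2$, creating a hidden layer $v$. Keep all variances, and set $1+\hat\rho=(1+\hat\rho_1)(1+b_v)(1+\hat\rho_2)$.
- **Parallel.** Identify the two inputs and the two outputs. Let $q=\hat\rho_2/(\hat\rho_1+\hat\rho_2)$, or $q=1/2$ if both numbers vanish. Multiply the variances entering the output by $q$ in $\mathcal G_1$ and by $1-q$ in $\mathcal G_2$. Set $\hat\rho=q\hat\rho_1=(1-q)\hat\rho_2$.

One upward and one downward pass through the decomposition tree compute $p^*$ in linear time.

**Theorem 5.** *For a series-parallel graph, $\hat\rho=\rho$. At widths $m_v$, every initialization has $\Lambda\le1/(1+\hat\rho)$. At widths $\lceil m_v/c\rceil$, the initialization $p^*$ has $\Lambda\ge1/(1+\hat\rho)$ and $\operatorname{Var}Z\le\hat\rho$.*

The proof is in Appendix D.2. After a constant-factor widening, $p^*$ is therefore at least as stable as any initialization of the original network, including those with very large variance.

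## 5 Examples

**Bounded variance is not necessary.** Place $k$ one-layer branches in parallel with one chain of $k$ layers. Use width $m$ and uniform $\mu$. Then $\mathbb EZ^2\ge(1+5/m)^k/(k+1)^2$, so bounded variance requires $m=\Omega(k/\log k)$. Discarding the long path gives $\operatorname{Cap}(\sigma^2)\ge\frac k{k+1}(1+\frac5{mk})^{-1}$. Hence $Z\to1$ in probability even at width one.

**Small resistance is not sufficient.** For $k$ parallel chains of $L$ layers with a common penalty $b$, we have $R=L\log(1+b)/k$ and $\rho=((1+b)^L-1)/k$. Take $k=L^2$ and fix the width. Then $R\to0$, but Theorem 4 shows that the signal vanishes under every initialization.

**Triangular fabrics need growing width.** Suppose level $j\le L$ contains $j$ layers of width $m$, and every path meets every level. Cauchy–Schwarz on each level gives $R\ge\log(1+b)\sum_{j\le L}1/j$, so $\Lambda\le L^{-\log(1+b)}$. The signal vanishes whenever $m=o(\log L)$, whatever the wiring and variances.

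## 6 Conclusion

Path capacity characterizes vanishing signals and input gradients on all acyclic graphs, up to a universal factor in width. Our results concern one input at initialization and do not cover biases or additive identity shortcuts. Theorems 1 and 2 handle every given initialization. Outside the series-parallel class, however, we do not give an efficient way to find the best one, since the measure attaining $\rho$ need not factor over edges.

## Broader Impacts

This work is theoretical. Its bounds may help rule out unstable architectures before computation is spent on training them. Stability at initialization does not by itself guarantee successful training or generalization.

## Appendix A. Structure of the Appendices

Appendix B fixes notation and states three auxiliary lemmas. Appendix C proves the results of Sec. 3, beginning with Theorem 3. Appendix D proves the results of Sec. 4. The auxiliary lemmas are proved in Appendix E.

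## Appendix B. Notation and Preliminaries

### B.1 Notation

We write $\omega_\gamma=\prod_{v\in\gamma}\omega_v$, $|\nu|=\sum_\gamma\nu(\gamma)$ and $S(\nu)=\sum_\gamma\mu(\gamma)^a\nu(\gamma)^{1-a}$. We set $0^{-\kappa}=\infty$. Two identities and bounds are used repeatedly:
$$
\mathbb EZ_\nu^2=\mathcal E(\nu;\sigma^2),\qquad \mathcal E(\nu;b)\ge|\nu|^2 .
$$
The bilinear form associated with $\mathcal E$ is positive semidefinite, since
$$
\prod_{v\in\gamma\cap\gamma'}(1+b_v)=\sum_{T\subseteq V}\Big(\prod_{v\in T}b_v\Big)\mathbf 1\{T\subseteq\gamma\}\,\mathbf 1\{T\subseteq\gamma'\}.
$$

### B.2 Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, each of $Z$ and $\dot Z$ has the law of $Z_\mu$ in (2), with*
$$
\omega_v=\frac2{m_v}\sum_{i=1}^{m_v}(g_{v,i})_+^2
$$
*for independent standard Gaussians $g_{v,i}$. These variables have mean one and variance $5/m_v$.*

**Lemma 2.** *Let $X$ be centered with finite variance. For all $\kappa>0$, $y\in\mathbb R$ and $D\ge0$,*
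$$
\mathbb E\big[\big((y+X)^2+D+(1+2\kappa)\psi_X(X)\big)^{-\kappa}\big]\le(y^2+D)^{-\kappa}.
$$

**Lemma 3.** *(a) Consider a sequence of noise laws with $\sigma\to0$. If $(\omega-1)/\sigma$ and $(\omega^*-1-\sigma^2)/\sigma$ converge in law to $\mathcal N(0,1)$ with bounded fourth moments, then $\limsup H\le1$.*

*(b) For the variables in Lemma 1, $H\le30$ at every width $m$, and $\limsup_{m\to\infty}H\le1$.*

## Appendix C. Proofs of Results in Sec. 3

### C.1 Proof of Theorem 3

The lower bound follows from Hölder's inequality. For the upper bound, we construct a statistic that has small mean under the original law but is rarely small after tilting along any path.

**Step 1. Lower bound.** Suppose $\mathcal E(\nu;\sigma^2)\le1$. Apply Hölder's inequality first to the sum over paths and then to the expectation. Since $a/\theta+(1-a)/2=1$,
$$
S(\nu)=\mathbb E\sum_\gamma(\mu(\gamma)\omega_\gamma)^a(\nu(\gamma)\omega_\gamma)^{1-a}
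\le\mathbb E\big[Z_\mu^aZ_\nu^{1-a}\big]
\le(\mathbb EZ_\mu^\theta)^{a/\theta}(\mathbb EZ_\nu^2)^{(1-a)/2}.
$$
The last factor is at most one. Maximizing over $\nu$ gives the lower bound.

**Step 2. The statistic and its mean.** Fix $\nu\ge0$ with $\nu\ne0$, and let
$$
F(y)=\sum_\gamma\nu(\gamma)\prod_{v\in\gamma}(1+y_v).
$$
For $t\in\mathbb R^V$, $w\in[0,\infty)^V$ and independent uniform signs $\varepsilon_v$, define
$$
\begin{aligned}
Q(t,w)&=\mathbb E_\varepsilon\Big[F\big((t_v+\sqrt{w_v}\,\varepsilon_v)_{v\in V}\big)^2\Big]\\
&=\sum_{\gamma,\gamma'}\nu(\gamma)\nu(\gamma')\prod_{v\in\gamma\triangle\gamma'}(1+t_v)\prod_{v\in\gamma\cap\gamma'}\big((1+t_v)^2+w_v\big).
\end{aligned}\tag{3}
$$
Let $\lambda_v=1/(1+(1+2\kappa)H_v)$, so that $b_v=\lambda_v\sigma_v^2$. Our statistic is $Q=Q(t,w)\ge0$ evaluated at
$$
t_v=\lambda_v(\omega_v-1),\qquad w_v=(1+2\kappa)\lambda_v^2\,s_v(\omega_v).
$$
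We have $\mathbb Et_v=0$ and
$$
\mathbb E(t_v^2+w_v)=\lambda_v^2\sigma_v^2\big(1+(1+2\kappa)H_v\big)=b_v .
$$
Independence and (3) give
$$
\mathbb EQ=\mathcal E(\nu;b). \tag{4}
$$

**Step 3. Negative moments after tilting.** Fix $\gamma$, and let $\mathbb P_\gamma$ have density $\omega_\gamma$ with respect to $\mathbb P$. Under $\mathbb P_\gamma$ the coordinates remain independent, and those in $\gamma$ are size-biased. Therefore
$$
y_v:=\mathbb E_\gamma t_v=b_v\mathbf 1\{v\in\gamma\}.
$$
Let $X_v=t_v-y_v$, viewed under $\mathbb P_\gamma$. The scaling identity $\psi_{\lambda X}(\lambda t)=\lambda^2\psi_X(t)$ and the definition of $s_v$ imply
$$
w_v\ge(1+2\kappa)\psi_{X_v}(X_v), \tag{5}
$$
whether or not $v$ belongs to $\gamma$.

Now fix all coordinates of $(t,w)$ except $(t_v,w_v)$. Since $F$ is affine in each coordinate, the first line of (3) has the form
$$
\mathbb E_\varepsilon(A+t_vB)^2+w_v\,\mathbb E_\varepsilon B^2,
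$$
where $A$ and $B$ depend only on the other coordinates and signs. If $\mathbb E_\varepsilon B^2=0$, this expression does not depend on $(t_v,w_v)$. Otherwise it equals
$$
(\mathbb E_\varepsilon B^2)\big((t_v-t_0)^2+D+w_v\big)
$$
for some $t_0\in\mathbb R$ and $D\ge0$.

By (5) and Lemma 2, applied with $y=y_v-t_0$, the $\mathbb P_\gamma$-average of $Q^{-\kappa}$ over coordinate $v$ is at most its value at $(t_v,w_v)=(y_v,0)$. Applying this to each coordinate in turn yields
$$
\mathbb E_\gamma Q^{-\kappa}\le Q(y,0)^{-\kappa}=F(y)^{-2\kappa}=U_\nu(\gamma;b)^{-2\kappa}. \tag{6}
$$
The right side is finite, because $U_\nu\ge|\nu|>0$.

**Step 4. A bound for each $\nu$.** Averaging (6) over $\mu$ gives
$$
\mathbb E\big[Z_\mu Q^{-\kappa};\,Z_\mu>0\big]\le\sum_\gamma\mu(\gamma)U_\nu(\gamma;b)^{-2\kappa}.
$$
In particular, $Q>0$ almost surely on $\{Z_\mu>0\}$. On that event $Z_\mu^\theta=(Z_\mu Q^{-\kappa})^\theta Q^{1-\theta}$, since $\kappa\theta=1-\theta$. Hölder's inequality and (4) give
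$$
(\mathbb EZ_\mu^\theta)^{1/\theta}\le\mathcal E(\nu;b)^\kappa\sum_\gamma\mu(\gamma)U_\nu(\gamma;b)^{-2\kappa}. \tag{7}
$$

**Step 5. Choice of $\nu$.** Let $\nu$ maximize $S$ on the compact set $\{\nu\ge0:\mathcal E(\nu;b)\le1\}$. Then $\mathcal E(\nu;b)=1$, and $\nu$ also maximizes the scale-invariant ratio $S/\mathcal E^{(1-a)/2}$.

We have $\nu(\gamma)>0$ whenever $\mu(\gamma)>0$. Otherwise, adding mass $\epsilon$ at $\gamma$ would increase $S$ by order $\epsilon^{1-a}$ and $\mathcal E$ by only $O(\epsilon)$. Differentiating the logarithm of the ratio at such a coordinate gives
$$
U_\nu(\gamma;b)=\frac{(\mu(\gamma)/\nu(\gamma))^a}{S(\nu)} .
$$
Since $2\kappa a=1-a$, the right side of (7) becomes
$$
S(\nu)^{2\kappa}\sum_\gamma\mu(\gamma)^a\nu(\gamma)^{1-a}=S(\nu)^{1/a}=C_\kappa(b).\qquad\blacksquare
$$

### C.2 Proof of Theorem 1

Apply Lemma 1 and Theorem 3 with $\kappa=1$. By Lemma 3, $b_v=\sigma_v^2/(1+3H_v)\ge\sigma_v^2/91$. For $c<1/4$, the same lemma gives $b_v\ge c\sigma_v^2$ once $m_v\ge m_0(c)$. Monotonicity of the capacity proves (1).

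For sharpness, take a chain with one hidden layer of width $m$. Uniformly over $w\ge0$,
$$
\sqrt w=1+\tfrac12(w-1)-\tfrac18(w-1)^2+O(|w-1|^3).
$$
Since $\mathbb E|\omega-1|^3=O(m^{-3/2})$, we obtain $\Lambda=1-\frac5{4m}+O(m^{-3/2})$. If $c>1/4$, this exceeds $\operatorname{Cap}(c\sigma^2)=(1+5c/m)^{-1}$ for all large $m$. $\blacksquare$

### C.3 Proof of Theorem 2

**Part 1.** Use $\nu=\mu_n|_{A_n}$ in the definition of capacity. Then (1) gives $\Lambda_n\ge\delta^4$.

**Part 2.** Choose $\kappa\in(0,1]$ so that the penalties in Theorem 3 satisfy $b\ge c\sigma^2$ for all large $n$. For $c=1/32$, Lemma 3 allows $\kappa=1/60$. If $c<1/2$ and the minimum width diverges, any sufficiently small $\kappa$ works.

Suppose $\Lambda_n\ge\delta_0>0$, and drop the index $n$. Since $\theta\ge1/2$, Theorem 3 gives $C_\kappa(c\sigma^2)\ge\Lambda\ge\delta_0$. Hence some $\nu$ satisfies $\mathcal E(\nu;c\sigma^2)\le1$ and $S(\nu)\ge\delta_0^a\ge\delta_0$. In particular, $|\nu|\le1$. Put
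$$
\eta=(\delta_0/2)^{1/(1-a)},\qquad A=\{\gamma:\nu(\gamma)\ge\eta\,\mu(\gamma)\}.
$$
Paths outside $A$ contribute at most $\eta^{1-a}=\delta_0/2$ to $S(\nu)$. By Hölder's inequality, paths in $A$ contribute at most $\mu(A)^a$. Thus $\mu(A)\ge(\delta_0/2)^{1/a}$. Moreover $\mu|_A\le\nu/\eta$, so $\mathcal E(\mu|_A;c\sigma^2)\le\eta^{-2}$.

**Part 3.** Fix $1/2<c''<c'<c$. Take $k=\lceil e^{5c'm}\rceil$ parallel chains, each with $L=m^2$ layers of width $m$, and let $\mu$ be uniform. If $\mu(A)\ge\delta$, the diagonal terms alone give
$$
\mathcal E(\mu|_A;c\sigma^2)\ge\frac\delta k\,(1+5c/m)^{m^2}\to\infty .
$$
So the sequence is not $c$-tame.

On the other hand, $Z$ is distributed as the average of $k$ independent copies of $Y=\prod_{j\le L}\omega_j$. Uniformly over $w\ge0$,
$$
w\log w=(w-1)+\tfrac12(w-1)^2+O(|w-1|^3),\qquad w\log^2w\le(w-1)^2 .
$$
Under the law with density $Y$, the variable $\log Y$ therefore has mean $(5/2+o(1))m$ and variance at most $5m$. With $M=e^{5c''m}$, Chebyshev's inequality gives $\mathbb E[Y;\,Y>M]\to0$.

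The average of the $k$ copies of $Y\mathbf 1\{Y\le M\}$ has mean tending to one and variance at most $M/k\to0$. It differs from the untruncated average by $o(1)$ in $L^1$. Hence $Z\to1$ in probability. $\blacksquare$

### C.4 Proof of Corollary 1

The likelihood ratio is (2) with $\omega_v=e^{\beta g_v-\beta^2/2}$, so the lower bound follows from Theorem 3.

For the upper bound, replace each element of $V$ by $N$ copies, each carrying a mean-one log-normal variable of log-variance $\beta^2/N$. This preserves the law of $Z$. For these variables $\sigma^2=e^{\beta^2/N}-1$, and $\omega^*$ has the law of $e^{\beta^2/N}\omega$. Lemma 3(a) therefore applies as $N\to\infty$. The penalties in Theorem 3 with $\kappa=1$ then satisfy $\liminf_N(1+b)^N\ge e^{\beta^2/4}$. The claim follows because the capacity is continuous and nonincreasing in the penalties. $\blacksquare$

## Appendix D. Proofs of Results in Sec. 4

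### D.1 Proof of Theorem 4

Hölder's inequality bounds the numerator in the definition of $\operatorname{Cap}$ by $|\nu|^2$. Thus $\Lambda\le\operatorname{Cap}(b)\le1/(1+\rho)$.

Let the probability measure $\nu$ attain $\rho$. Jensen's inequality gives
$$
\log(1+\rho)\ge\sum_v\log(1+b_v)\,\nu\{\gamma:v\in\gamma\}^2\ge R .
$$
Next let $I_v$ indicate that layer $v$ is retained, and put $Y=\sum_\gamma\nu(\gamma)\prod_{v\in\gamma}(1+b_v)I_v$. Then $\mathbb EY=1$ and $\mathbb EY^2=1+\rho$. The standard second-moment argument, as in [20], gives $P_{\rm conn}\ge\mathbb P(Y>0)\ge1/(1+\rho)$. $\blacksquare$

### D.2 Proof of Theorem 5

We show by induction that the path measure $\mu^*$ of $p^*$ is a probability measure with constant potential $U_{\mu^*}\equiv1+\hat\rho$.

This is clear for an edge. In a series composition, $\mu^*$ is a product measure, and its potential is $(1+\hat\rho_1)(1+b_v)(1+\hat\rho_2)$. In a parallel composition, $\mu^*=q\mu_1^*+(1-q)\mu_2^*$, and paths in different components share no hidden layer. The potential is $1+q\hat\rho_1$ on the first component and $1+(1-q)\hat\rho_2$ on the second. Both equal $1+\hat\rho$.

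It follows that $\mathcal E(\mu^*;b)=1+\hat\rho$. For any probability measure $\nu$, Cauchy–Schwarz for the energy form gives
$$
1+\hat\rho=\sum_\gamma\nu(\gamma)U_{\mu^*}(\gamma;b)\le\sqrt{(1+\hat\rho)\,\mathcal E(\nu;b)} .
$$
Hence $\rho=\hat\rho$, and Theorem 4 gives the upper bound.

At widths $\lceil m_v/c\rceil$, the noise variances are at most $b_v$. Under $p^*$ we therefore have $\mathbb EZ^2\le1+\hat\rho$. Taking $\nu=\mu^*$ in the lower bound of (1) gives $\Lambda\ge1/(1+\hat\rho)$. $\blacksquare$

## Appendix E. Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Reveal the weights entering the layers in topological order. Given the past, $z_v\sim\mathcal N(0,q_vI)$, where $q_v=\sum_{e=(u,v)}p_e\|x_u\|^2$. Thus $\|x_v\|^2=q_v\omega_v$, and the conditional law of $\omega_v$ is the stated one. When $q_v=0$, take $\omega_v$ to be an independent auxiliary copy. The conditional laws do not depend on the past, so the $\omega_v$ are independent. Expanding the recursion gives (2). The mean and variance follow from $\mathbb E(2g_+^2)=1$ and $\mathbb E(2g_+^2)^2=6$.

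For derivatives, we first show by induction that, almost surely, each $x_v$ is differentiable at $x$ and vanishes near $x$ if it vanishes at $x$. If $q_v>0$, all coordinates of $z_v$ are nonzero, and both claims follow by continuity. If $q_v=0$, all parents with $p_e>0$ vanish near $x$, and hence so does $x_v$.

Write $\dot q_v=\sum_{e=(u,v)}p_e\|\dot x_u\|^2$. By the previous paragraph, $\dot q_v>0$ implies $q_v>0$. Given the past, the pairs $(z_{v,i},\dot z_{v,i})$ are independent centered Gaussian pairs. Each pair is symmetric under a joint sign change. So when $\dot q_v>0$, the indicator $\mathbf 1\{z_{v,i}>0\}$ is a fair bit independent of $\dot z_{v,i}^2$. Consequently $\|\dot x_v\|^2/\dot q_v$ has the conditional law of $\omega_v$, and the same recursion applies. $\blacksquare$

### E.2 Proof of Lemma 2

We may assume that $X$ is not identically zero. We may also assume $D>0$, since the case $D=0$ follows by monotone convergence.

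**Step 1. Embedding $X$.** Let $e_X=\mathbb EX_+=\mathbb EX_-$. Following Hall's construction [24], set $(\alpha,\alpha')=(0,0)$ with probability $\mathbb P(X=0)$. On $(0,\infty)^2$, give this pair the measure
$$
\frac{\alpha+\alpha'}{e_X}\,\mathbb P(-X\in d\alpha)\,\mathbb P(X\in d\alpha').
$$
Let $\tau$ be the exit time of an independent standard Brownian motion $B$ from $(-\alpha,\alpha')$. For positive endpoints, the exit occurs at $\alpha'$ with probability $\alpha/(\alpha+\alpha')$. It follows that $B_\tau$ has the law of $X$.

Optional stopping for the martingales $B_t^2-t$ and $B_t^3-3tB_t$ gives
$$
\mathbb E[\tau\mid\alpha,\alpha',B_\tau=\alpha']=\frac{\alpha'^2+2\alpha\alpha'}3 .
$$
Conditionally on a positive value of $B_\tau$, the other endpoint has law $\alpha\,\mathbb P(-X\in d\alpha)/e_X$. Its mean is $\mathbb EX_-^2/\mathbb EX_-\le\ell_X$. Negative exits are handled symmetrically, and $\tau=0$ when $B_\tau=0$. Therefore
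$$
\mathbb E[\tau\mid B_\tau]\le\psi_X(B_\tau). \tag{8}
$$

**Step 2. A supermartingale.** Let $J_t=(y+B_t)^2+D+(1+2\kappa)t$. By Itô's formula, the drift of $J_t^{-\kappa}$ is
$$
-2\kappa(1+\kappa)J_t^{-\kappa-1}+2\kappa(1+\kappa)(y+B_t)^2J_t^{-\kappa-2}\le0 .
$$
The process is bounded by $D^{-\kappa}$, so it is a supermartingale and $\mathbb EJ_\tau^{-\kappa}\le(y^2+D)^{-\kappa}$. For fixed $B_\tau$, the quantity $J_\tau^{-\kappa}$ is convex and decreasing in $\tau$. Conditional Jensen's inequality and (8) finish the proof. $\blacksquare$

### E.3 Proof of Lemma 3

Let $\ell$ be the larger of $\ell_{\omega-1}$ and $\ell_{\omega^*-1-\sigma^2}$, and put $T=|\omega-1|/\sigma+\sigma$. The definition of $H$ gives
$$
H\le\frac13\,\mathbb ET^2+\frac23\,\frac\ell\sigma\,\mathbb ET. \tag{9}
$$

**Part (a).** Uniform integrability gives $\mathbb ET^2\to1$, $\mathbb ET\to\sqrt{2/\pi}$ and $\ell/\sigma\to\sqrt{\pi/2}$. The right side of (9) therefore tends to one.

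**Part (b).** Here $\omega$ is the average of $m$ independent copies of $2g_+^2$. Its size-biased version is obtained by replacing one copy by its size-biased version, which is $2\chi_3^2$. The second and fourth cumulants are $(5,558)$ for $2g_+^2$ and $(24,2304)$ for $2\chi_3^2$.

Let $X$ be either $\omega-1$ or $\omega^*-1-\sigma^2$. Cumulants add, so $\mathbb EX^2\le24/m$ and
$$
\frac{\mathbb EX^4}{\mathbb EX^2}\le3\,\mathbb EX^2+\frac{112}{m^2}\le\frac{184}m .
$$
These bounds and the central limit theorem verify the hypotheses of part (a).

For the uniform bound, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Since $\mathbb EX_\pm=\mathbb E|X|/2$,
$$
\ell_X\le\frac{2\,\mathbb EX^2}{\mathbb E|X|}\le2\sqrt{184/m}\le12.14\,\sigma .
$$
Finally, $\mathbb ET\le(\mathbb ET^2)^{1/2}\le1+\sqrt5<3.24$. Substituting into (9) gives
$$
H\le\tfrac13(3.24)^2+\tfrac23(12.14)(3.24)<30.\qquad\blacksquare
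$$
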